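# WHICH QUADRATIC FORMS CAN SERVE AS STANDARD ERRORS IN A RANDOMIZED EXPERIMENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a response model predict individual trials in order to shorten an intervention experiment? We study the average effect over $n$ two-arm trials with bounded unit effects, no carryover, and otherwise arbitrary responses. Fix any positive semidefinite matrix $C$ with diagonal at least one. We construct a randomized design and an unbiased estimator of the summed effect whose error, with probability $1-\alpha$, is at most a multiple of the *observed* residual norm $(R^\top CR)^{1/2}$ plus a multiple of the effect bound. Both multiples depend only on $\alpha$, even when $C$ has rank one. The first is $O(\alpha^{-1}\log^2(1/\alpha))$, and order $1/\alpha$ is necessary in the worst case for designs drawn in advance.

This inequality determines the validation frontier for dependent trials, up to factors depending only on $\alpha$. Uniformly over backgrounds with second moment at most a supplied matrix $\Sigma$, the smallest margin at which a predicted constant effect can be validated has order $(1+\sqrt{\mathcal V})/n$. Here $\mathcal V$ is the largest trace of a nonnegative diagonal matrix below $\Sigma$. For each $\gamma\in(0,1/2)$ we give a bounded background whose validation cost at margin $\Delta$ has order $\Delta^{-2/(1+2\gamma)}$, while every procedure using independent fair coins needs order $\Delta^{-2}$. For covariates with balanced leverage, we also obtain finite-sample confidence sets with root-$n$ precision that adjust for $n-O_\alpha(1)$ covariates.

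## 1 INTRODUCTION

A model of neural activity can shorten a stimulation experiment without being trusted. Anonymous (2026) quantifies this for independent trials and fair coins. With residual variance $\sigma^2$, validating an effect at margin $\Delta$ costs on the order of $\sigma^2/\Delta^2+1/\Delta$ trials at a fixed error level. The second term is a floor imposed by rare opposing responses. But prediction errors are seldom independent across trials, and the experimenter chooses the assignments. A model can be poor on every trial and still be accurate about a few combinations of trials, such as a session total. Is that enough to validate an effect?

A variance calculation cannot settle this. Aligning the assignments with the accurate combinations gives a precise estimate if the model is right. Such a design also has few independent directions of randomness, and a competing null can exploit them. It can combine a different background with heterogeneous effects so that the data look as predicted. The experiment must therefore certify its own precision, using only the combinations of residuals that are small.

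Our main result shows that this is always possible when unit effects are bounded and do not carry over. The experimenter first chooses a quadratic form of the residuals, requiring only that it be positive semidefinite with diagonal at least one. We then supply a design for which the square root of that form is a valid standard error, up to a constant factor and a floor of order $1/n$ on the average effect. The guarantee holds in finite samples for every table of potential responses. It needs no condition on rank, spectrum, or leverage.

The inequality yields the validation frontier for every second-moment model of the background, up to factors depending only on the error level. The relevant noise is the *private variance*: the most variance that could be attributed to independent noise on individual trials. The matching lower bound covers all tests and all designs, including response-adaptive ones.

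Two consequences follow. With balanced leverage, a bounded number of residual degrees of freedom supports root-$n$ confidence sets. Design can also produce every margin exponent strictly between one and two, on backgrounds where no analysis of a fair-coin experiment improves on two. On those backgrounds, allowing unrestricted carryover removes the gain.

## 2 Related work

**Finite-sample inference for randomized effects.** Howard et al. (2021) give empirical-Bernstein confidence sequences with predictable adjustment, and Anonymous (2026) finds the optimal evidence rate for independent trials. Leave-one-out adjustment uses all other trials to predict each response (Wu & Gagnon-Bartsch, 2018). Lei & Ding (2021) give asymptotic theory for a diverging number of covariates. Sandoval et al. (2026) and Freidling (2026) construct nonasymptotic intervals for standard designs, and the latter lists further assignment schemes as an open direction. These analyses start from a design and derive its standard error. We start from the standard error and derive a design.

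**Balance and optimal design.** Godambe & Joshi (1965) bound the model-expected variance of design-unbiased estimators under independent errors. Semidefinite and Gaussian rounding methods optimize model-based precision or balance (Bhat et al., 2020; Guo et al., 2025). Guo et al. prove asymptotic normality under a local perturbation condition. The Gram–Schmidt walk trades balance against robustness (Harshaw et al., 2024; Cytrynbaum, 2026). Its tail bound is scaled by a ridge loss of unobserved potential outcomes, which must be bounded or estimated. Harshaw et al. (2021) optimize estimable variance bounds for a given design, and Kallus (2021) retains enough randomization to test a sharp null. Our guarantee concerns the average of heterogeneous effects, uses the realized value of the quadratic form, and permits forms of any rank.

**Borrowed tools.** Private variance and its dual program come from constrained minimum trace factor analysis (ten Berge et al., 1981). In rank one, our design is a randomized saturation design (Baird et al., 2018). Its general form adapts Gaussian truncation from proofs of Grothendieck's inequality (see Rietz, 1974), and was suggested by Maurey's (1974) factorization of operators into spaces of random variables. The small-ball lemma uses the Fourier method of Esseen (1968). Our floor adapts the opposing-response null of Anonymous (2026).

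## 3 Design, observed residuals, and validation

Trial $t$ receives an assignment $W_t\in\{-1,1\}$ and returns

$$Y_t=c_t+\tau_tW_t,\qquad t=1,\dots,n.$$

We call $(c,\tau)\in\mathbb R^n\times\mathbb R^n$ the *table*. This representation assumes only that a response is unaffected by the assignments of other trials. For a response $U_t\in[0,1]$, setting $Y_t=2U_t-1$ gives $\tau_t=U_t(1)-U_t(0)$ and $|c_t|+|\tau_t|\le1$. We call such tables *bounded*. The target is $\bar\tau=S/n$, where $S=\sum_t\tau_t$.

A supplied background prediction $\mu\in\mathbb R^n$ and effect $T$ define residuals

$$R=Y-\mu-TW.$$

These are the responses of the table $(c-\mu,\tau-T\mathbf 1)$, so a result for all tables applies to them. The prediction may use any recorded histories that stimulation does not affect.

Throughout, $0<\alpha\le1/16$ and $\ell=\log(1/\alpha)$. We write $\|y\|_C=(y^\top Cy)^{1/2}$, and $\|C\|$ for the operator norm. The symbol $K$ denotes an absolute constant.

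### 3.1 The standard error can be chosen before the design

**Theorem 1 (Prescribed standard errors)** *Let $C$ be positive semidefinite with $C_{tt}\ge1$ for every $t$.*

*(a) For each $\alpha$ there is a joint law of assignments $W$ and weights $z$, drawn before the experiment, with the following properties. Each $W_t$ is marginally fair, and $\widehat S(Y)=z^\top Y$ is unbiased for $S$. For every table, with probability at least $1-\alpha$,*

$$|\widehat S(Y)-S|\le\kappa\{\|Y\|_C+b\|\tau\|_\infty\},\tag{1}$$

*where $\kappa=K\ell^2/\alpha$ and $b=\min\{\max_t\sqrt{C_{tt}},\,\alpha^{-3}\}$.*

*(b) A second law, independent of $\alpha$, also has fair marginals and an unbiased estimator. For every table and every $\alpha$, with probability at least $1-\alpha$,*

$$|\widehat S(Y)-S|\le K\{\sqrt\ell\,\|Y\|_C+\ell\,\|C\|\,\|\tau\|_\infty\}.\tag{2}$$

Given a bound on unit effects, both right-hand sides are observable. Part (b) has the empirical-Bernstein form, but its floor grows with $\|C\|$ and becomes uninformative when $\|C\|$ has order $n$. Part (a) removes that dependence.

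The example $C=\mathbf 1\mathbf 1^\top$ shows the difficulty. Here $\|Y\|_C$ is the absolute session total. Suppose one fair coin assigns every trial, and take $\widehat S=W_1\sum_tY_t$. This estimator is unbiased, and $\mathbb E\|Y\|_C^2$ bounds its variance. Yet the table $c=-\tau$ returns $Y=0$ with probability one half, whatever the value of $S$. Unbiasedness and a conservative variance estimate therefore do not imply Equation (1).

### 3.2 The design tests its own variance

In this example, the remedy is to draw the stimulation probability $(1+x)/2$ at random and then assign trials independently. The conditional mean of the session total is $\sum_tc_t+xS$. A table with large $S$ can make it small only for a narrow range of $x$.

For general $C$, the natural choice of $x$ is a Gaussian vector with the correlations of $C$. Probabilities must be bounded, so this vector has to be clipped. A table can then place its effects where the clipping error matters most. We add a second Gaussian layer whose covariance dominates that of the clipping error, and repeat.

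> **Layered design for a prescribed form $C$**
>
> 1. Put $\alpha'=\alpha/K_0$ for a sufficiently large absolute constant $K_0$, and $L=4\sqrt{\log(1/\alpha')}$. Let $\phi$ clip to $[-L,L]$. Set $\psi(u)=u-\phi(u)$ and $\chi(u)=(u\psi(u))'$. These functions act coordinatewise on vectors.
> 2. For a standard normal $Z$, put $p=\mathbb E[Z\phi(Z)]$ and $\rho^2=\mathbb E[\psi(Z)^2+\chi(Z)^2]$. Let $\Lambda$ be diagonal with entries $\Lambda_t=\sqrt{C_{tt}}$, and set $\Omega_0=\Lambda^{-1}C\Lambda^{-1}$.
> 3. For $j=0,\dots,J=\lceil\log_2n\rceil$, independently draw $g^j\sim\mathcal N(0,\Omega_j)$, where the deterministic correlation matrices satisfy
> $$\Omega_{j+1}=\rho^{-2}\,\mathbb E\big[\psi(g^j)\psi(g^j)^\top+\chi(g^j)\chi(g^j)^\top\big].$$
> 4. Set $x=(4L)^{-1}\sum_{j=0}^J2^{-j}\phi(g^j)$. Given the layers, assign trials independently with $\Pr(W_t=1)=(1+x_t/\Lambda_t)/2$.
> 5. Use the weights $z=(4L/p)\Lambda g^0$.

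All conditional assignment probabilities lie in $[1/4,3/4]$. Only the first layer enters the weights; the others certify the estimator's error. Clipping errors shrink much faster than the layer amplitudes. Consequently, the layer to which a given table responds most strongly is almost Gaussian for that table. Its fluctuation both bounds the estimation error and prevents $\|Y\|_C$ from being small. Appendix A gives the proof.

### 3.3 Private variance sets the validation frontier

Consider the working model

$$Y_t=\mu_t+TW_t+\varepsilon_t,\qquad\mathbb E[\varepsilon\varepsilon^\top]\preceq\Sigma,\tag{3}$$

where $\mu,T,\Sigma$ are supplied and $\varepsilon$ is independent of the procedure's own randomness. To leave room for competing bounded tables, assume $|\mu_t|+|T|\le1/2$ and $\Sigma_{tt}\le1/4$.

A procedure chooses assignments, possibly adaptively, and may declare that $\bar\tau>T-\Delta$. It *validates margin $\Delta$* if both conditions below hold:

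- It declares with probability at most $\alpha$ on every bounded table with $\bar\tau\le T-\Delta$.
- It declares with probability at least $3/4$ under every law on bounded tables that satisfies Equation (3).

The working model thus governs power but plays no part in error control. Let $\Delta^*$ be the infimum of the margins that can be validated. Define the private variance

$$\mathcal V=\max\Big\{\sum_td_t:\ d\ge0,\ \operatorname{diag}(d)\preceq\Sigma\Big\}=\inf\{\operatorname{tr}(C\Sigma):\ C\succeq0,\ C_{tt}\ge1\}.\tag{4}$$

The equality is semidefinite duality, which applies because $C=2I$ is strictly feasible.

**Theorem 2 (Frontier for dependent trials)** *Under these assumptions, for every $n\ge\ell$,*

$$\frac{\sqrt{\ell\mathcal V}+\ell}{250}\ \le\ n\Delta^*\ \le\ \frac{K\ell^2}{\alpha}\big(\sqrt{\mathcal V}+\alpha^{-3}\big).\tag{5}$$

*Hence $\Delta^*\asymp(1+\sqrt{\mathcal V})/n$ with constants depending only on $\alpha$. If some feasible $C$ in Equation (4) has $\operatorname{tr}(C\Sigma)\le m\mathcal V$ and $\|C\|\le m$, then also $n\Delta^*\le Km(\sqrt{\ell\mathcal V}+\ell)$.*

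The two sides of Equation (4) supply the two bounds. A nearly optimal $C$ gives a standard error that is small under the working model, and Theorem 1 makes it valid outside that model. An optimal $d$ gives independent noise in which opposing responses can be hidden. Appendix B contains both arguments.

For $\Sigma=\sigma^2I$, we can take $m=1$ and recover the order $\ell(\sigma^2/\Delta^2+1/\Delta)$ of the independent-trial budget. In general, $\mathcal V$ can be far below the total prediction error $\operatorname{tr}\Sigma$. It vanishes whenever the kernel of $\Sigma$ contains a vector with no zero entry. A single exactly predicted combination of all trials then suffices for a margin of order $1/n$.

### 3.4 What the guarantee requires

**Proposition 1 (Limits on prescribed standard errors)** *Let $C\succeq0$. Suppose that a design drawn in advance and an arbitrary estimator satisfy Equation (1) at level $\alpha$ on every table, for some constants $\kappa,b$.*

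*(i) If $n\ge\ell$, every set $B$ of trials satisfies $\sqrt{|B|}\le K\kappa\{(\sum_{t\in B}C_{tt})^{1/2}+b\}$.*

*(ii) If $C=\mathbf 1\mathbf 1^\top$ and $n\ge b/\alpha$, then $\kappa\ge1/(6\alpha)$.*

By part (i), at most $(2K\kappa b)^2$ diagonal entries can lie below $(2K\kappa)^{-2}$. The diagonal condition is therefore necessary, up to scale and boundedly many exceptions. Part (ii) shows that the coefficient in Theorem 1(a) is optimal in the worst case, up to a factor $O(\ell^2)$.

## 4 From standard errors to intervention budgets

Theorem 2 concerns a predicted effect. We now treat an unknown effect, and then compare the frontier with what prediction alone can achieve. Appendix C proves the results of this section.

### 4.1 A bounded number of residual directions supports a confidence set

**Proposition 2 (Confidence sets)** *Use the design and constants of Theorem 1(a), and suppose $|\tau_t|\le1$. Put $R(u)=Y-\mu-uW$. The set*

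$$\mathcal C=\big\{u\in[-1,1]:\ |\widehat S(R(u))|\le\kappa(\|R(u)\|_C+2b)\big\}$$

*contains $\bar\tau$ with probability at least $1-\alpha$. If $\|C\|\le n/(36\kappa^2)$, then with probability at least $1-2\alpha$,*

$$\sup_{u\in\mathcal C}|u-\bar\tau|\le\frac{4\kappa}{n}\{\|R(\bar\tau)\|_C+2b\}.\tag{6}$$

For regression adjustment, let $H$ be the orthogonal projection onto $d$ linearly independent covariates known before assignment. Suppose leverage is balanced, meaning that $1-H_{tt}\ge(n-d)/(2n)$ for all $t$. Take

$$C=\frac{2n}{n-d}(I-H),\qquad s^2=\frac{\|(I-H)R(\bar\tau)\|^2}{n-d}.$$

Whenever $n-d\ge72\kappa^2$, Equation (6) gives radius $O_\alpha(s/\sqrt n+1/n)$. Coverage requires no linear model. If a linear model with constant effect does hold, with uncorrelated errors of variance $\sigma^2$, then $\mathbb Es^2=\sigma^2$ regardless of its coefficients. In comparison, least squares has conditional standard error $\sigma/\|(I-H)W\|$, and fair coins give $\mathbb E\|(I-H)W\|^2=n-d$. That standard error does not shrink when $n-d$ stays bounded.

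### 4.2 Design can change the margin exponent when prediction cannot

Let $\varepsilon=F\zeta$ in Equation (3), with $F$ lower triangular and invertible, and set $\Sigma=FF^\top$. The innovations $\zeta_t$ are independent with a common symmetric density $f$ of variance one. Assume that $\sqrt f$ is absolutely continuous on $\mathbb R$ and that $\mathcal I=4\int\{(\sqrt f)'\}^2$ is finite. A rescaled cosine-squared density is a bounded example.

**Proposition 3 (Fair coins and carryover)** *Suppose $|\varepsilon_t|\le1/4$ almost surely. Consider a procedure that declares with probability at least $3/4$ under this law, and with probability at most $\alpha$ on every bounded table with $\bar\tau\le T-\Delta$.*

*(i) If it uses independent fair coins, then $(n\Delta)^2>\mathcal I^{-1}\sum_t1/(\Sigma^{-1})_{tt}$.*

*(ii) Suppose it also controls error when responses in $[-1,1]$ may depend on earlier assignments, provided the immediate effects average at most $T-\Delta$ on every assignment path. Then $(n\Delta)^2>\mathcal I^{-1}\sum_tF_{tt}^2$, whatever its design.*

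The first sum is the error of linear prediction from all other trials. The second is the error of prediction from earlier trials. Both can be polynomially larger than $\mathcal V$.

For example, fix $\gamma\in(0,1/2)$ and define coefficients by $\sum_ka_ky^k=(1-y)^\gamma$. Take $F_{ts}=\sigma a_{t-s}$ for $s\le t$, with bounded innovations and a sufficiently small fixed $\sigma>0$. This fractionally differenced background satisfies

$$\mathcal V\asymp n^{1-2\gamma},\qquad\sum_t1/(\Sigma^{-1})_{tt}\asymp n,\qquad\sum_tF_{tt}^2\asymp n.\tag{7}$$

At fixed $\alpha$, its optimal validation cost has order $\Delta^{-2/(1+2\gamma)}$. Proposition 2 attains the corresponding radius $n^{-1/2-\gamma}$ without a supplied effect. Every fair-coin procedure needs order $\Delta^{-2}$ trials, including those that use nonlinear or leave-one-out predictions. So does every procedure that remains valid under unrestricted carryover.

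## 5 Discussion

When the design is free and effects do not carry over, a model need not predict individual trials well. Among second-moment descriptions of its errors, the private variance determines its experimental value. Two models with equal mean squared error can have validation costs with different margin exponents. Theorem 1 makes this gain available with finite-sample error control, because the design exposes a wrong model through the same quadratic form that a correct model makes small.

The results have several limits. The constants are not optimized, so Theorem 1(a) establishes attainable orders and does not provide a calibrated practical procedure. The bounds in Equation (5) match at fixed $\alpha$, but we have not determined the dependence on $\alpha$ for every $\Sigma$. Nor do we claim that the floor $\alpha^{-3}$ is sharp. The lower bound is minimax over a second-moment class, and more detailed knowledge of the background may permit faster validation. Finally, the budget and the quadratic form are fixed before assignment. Continuous monitoring and learning the form during the experiment would need further arguments.

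## AI USE STATEMENT

This manuscript, including its proofs, was produced by a large language model.

## REPRODUCIBILITY STATEMENT

All results are analytical. The designs are specified in Section 3.2 and Appendix A.5, and Appendices A–C contain the proofs.

## A Prescribed standard errors

In this appendix, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\circ$ is the coordinatewise product. We analyze the layered design with $\alpha'=\alpha$ and allow failure probability $O(\alpha)$. Replacing $\alpha$ by $\alpha/K_0$ then gives Theorem 1 with a larger $K$.

We use the following standard facts (Boucheron et al., 2013). Here $\xi$ is a standard Gaussian vector.

- A centered Gaussian vector $\Gamma$ satisfies $\|\Gamma\|\le(1+\sqrt{2\ell})(\mathbb E\|\Gamma\|^2)^{1/2}$ with probability at least $1-\alpha$.
- A symmetric matrix $Q$ satisfies $|\xi^\top Q\xi-\operatorname{tr}Q|\lesssim\ell\|Q\|_F$ with probability at least $1-2\alpha$.
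- A locally Lipschitz function satisfies the Poincaré inequality $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$.

### A.1 Two small-ball bounds

**Lemma 1** *Let $a\in\mathbb R^k$ and $r>0$.*

*(i) A centered Gaussian vector $\Gamma$ satisfies $\Pr(\|a+\Gamma\|\le r)\lesssim r/(\mathbb E\|\Gamma\|^2)^{1/2}$.*

*(ii) Let $v_t$ be unit vectors and $\theta_t$ real numbers. For independent signs with $|\mathbb EW_t|\le1/2$,*

$$\Pr\Big(\Big\|a+\sum_t\theta_tW_tv_t\Big\|\le r\Big)\lesssim\Big\{\sum_t\min(1,\theta_t^2/r^2)\Big\}^{-1/2}.$$

*Proof.* For a random vector $X$ and an independent standard Gaussian $\eta$,

$$\Pr(\|a+X\|\le r)\le e^{1/2}\,\mathbb Ee^{-\|a+X\|^2/(2r^2)}\le e^{1/2}\,\mathbb E_\eta\big|\mathbb E_Xe^{i\eta^\top X/r}\big|.\tag{8}$$

If $X=\Gamma$ has covariance eigenvalues $\lambda_i$, the last expectation is $\prod_i(1+\lambda_i/r^2)^{-1/2}\le r/(\sum_i\lambda_i)^{1/2}$. This proves (i).

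For (ii), discard zero coefficients and put $w_t=\min(1,\theta_t^2/r^2)$ and $\nu=\sum_tw_t$. We have $|\mathbb Ee^{iuW_t}|\le\exp(-\tfrac38\sin^2u)$. Each $\eta^\top v_t$ is standard normal. Jensen's inequality with weights $w_t/\nu$ therefore bounds the last expectation in Equation (8) by

$$\sum_t\frac{w_t}{\nu}\,\mathbb E\exp\Big\{-\frac{3\nu}{8w_t}\sin^2(\theta_tZ/r)\Big\}.$$

The density of $\theta_tZ/r$ modulo $\pi$ is $O(1+r/|\theta_t|)=O(w_t^{-1/2})$. Also $\int_0^\pi e^{-s\sin^2u}\,du\lesssim s^{-1/2}$ for all $s>0$. Every expectation in the sum is thus $O(\nu^{-1/2})$. ∎

### A.2 Bounding the error by unobserved scales

Factor $\Omega_0=VV^\top$, so that the rows $v_t$ of $V$ are unit vectors, and write $g^0=V\xi$. Define

$$G=V^\top\Lambda Y,\qquad a=V^\top\Lambda c,\qquad\theta_t=\Lambda_t\tau_t,\qquad A=V^\top\operatorname{diag}(\tau).$$

Then $\|G\|=\|Y\|_C$ and $\widehat S=(4L/p)\xi^\top G$. Moreover,

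$$G=a+\sum_t\theta_tW_tv_t=a+Ax+N,\qquad N=\sum_t\theta_t(W_t-x_t/\Lambda_t)v_t.\tag{9}$$

Given the layers, $N$ is centered and $\mathbb E\|N\|^2\le\|\theta\|^2$. The bounded-differences inequality gives

$$\Pr\{\|N\|>(1+\sqrt{2\ell})\|\theta\|\mid g^0,\dots,g^J\}\le\alpha.\tag{10}$$

Since $\mathbb E[\xi^\top Ax]=(4L)^{-1}\sum_t\tau_t\mathbb E[g_t^0\phi(g_t^0)]=pS/(4L)$, the estimator is unbiased. The assignments are marginally fair because $\phi$ is odd.

With $L=4\sqrt\ell$, we have $p=\Pr(|Z|\le L)\ge1/2$ and

$$\rho^2\le5\,\mathbb E[Z^2;|Z|>L]\le5\sqrt3\,e^{-L^2/4}\le\alpha^3.$$

Define the table's response to each layer, and its largest weighted response, by

$$\sigma_j^2=\operatorname{tr}(A\Omega_jA^\top),\qquad M=\max_{0\le j\le J+1}2^{-j}\sigma_j.$$

Every $\Omega_j$ is a correlation matrix, so $\sigma_j\le n\|\tau\|_\infty$. For $j\le J$, the recursion gives

$$\mathbb E\|A\psi(g^j)\|^2+\mathbb E\|A\chi(g^j)\|^2=\rho^2\sigma_{j+1}^2\le4^{j+1}\alpha^3M^2.\tag{11}$$

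Let $a'=a+(4L)^{-1}\sum_{j=1}^J2^{-j}A\phi(g^j)$, which is independent of $\xi$. Using $u\phi(u)=u^2-u\psi(u)$,

$$p(\widehat S-S)=4L\,\xi^\top a'+\sum_t\tau_t\{(g_t^0)^2-1\}-\sum_t\tau_t\{g_t^0\psi(g_t^0)-(1-p)\}+4L\,\xi^\top N.$$

Each of the following bounds holds with probability $1-O(\alpha)$.

*First term.* Conditioning on $a'$ gives $4L|\xi^\top a'|\lesssim\ell\|a'\|$. Equations (9)–(11) and the Gaussian norm bound give

$$\|a'\|\le\|G\|+\frac{\|Ag^0\|+\|A\psi(g^0)\|}{4L}+\|N\|\lesssim\|G\|+M+\sqrt\ell\,\|\theta\|.$$

*Second term.* This is the centered quadratic form of the symmetric matrix $AV$. Its Frobenius norm is $\sigma_0\le M$, so the term is $O(\ell M)$.

*Third term.* This is centered, with gradient $A\chi(g^0)$ in $\xi$. By the Poincaré inequality and Equation (11), its variance is at most $4\alpha^3M^2$. Chebyshev's inequality bounds it by $2\alpha M$.

*Fourth term.* Given the layers, Hoeffding's inequality yields $|\xi^\top N|\lesssim\sqrt\ell\,\|\theta\circ g^0\|$. The Gaussian norm bound gives $\|\theta\circ g^0\|\lesssim\sqrt\ell\,\|\theta\|$.

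Together, with probability $1-O(\alpha)$,

$$|\widehat S-S|\lesssim\ell\|G\|+\ell M+\ell^{3/2}\|\theta\|.\tag{12}$$

### A.3 The observed norm certifies both scales

Put $q=\|\theta\|_\infty\ge\|\tau\|_\infty$. We claim that, with probability $1-O(\alpha)$,

$$\|\theta\|\le\frac{\|G\|+q}{\alpha},\qquad M\le\frac{\ell(\|G\|+q)}{\alpha}.\tag{13}$$

Both bounds are trivial when $q=0$, so assume $q>0$. For every $r\ge q$, Lemma 1(ii) gives

$$\Pr(\|G\|\le r\mid g^0,\dots,g^J)\lesssim\min(1,r/\|\theta\|).\tag{14}$$

The first claim is automatic if $\alpha\|\theta\|<q$. Otherwise it follows from Equation (14) with $r=\alpha\|\theta\|$.

For the second claim, set $r=\alpha M/\ell$. Again we may assume $r\ge q$. Then $M>\|\tau\|_\infty\ge2^{-J-1}\sigma_{J+1}$, so the maximum defining $M$ is attained at some $j\le J$. Isolate this layer:

$$4L(a+Ax)=a''+2^{-j}Ag^j-2^{-j}A\psi(g^j),$$

where $a''$ is independent of $g^j$. The middle term is centered Gaussian with mean squared norm $M^2$. By Equation (11) and Markov's inequality, the last term has norm at most $2\alpha M$ except with probability $\alpha$. Applying Lemma 1(i) given $a''$, we obtain for every $u>0$

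$$\Pr(\|a+Ax\|\le u)\lesssim\alpha+Lu/M.$$

Take $u=r+(1+\sqrt{2\ell})\|\theta\|$ and condition on the layers. If $\|a+Ax\|>u$, Equation (10) bounds the conditional probability of $\|G\|\le r$ by $\alpha$. Otherwise use Equation (14). Hence

$$\Pr(\|G\|\le r)\lesssim\alpha+\Big(\alpha+\frac{Lu}{M}\Big)\min\Big(1,\frac{r}{\|\theta\|}\Big)\lesssim\alpha+\frac{L\sqrt\ell\,r}{M}\lesssim\alpha.$$

This proves Equation (13). Substituting it into Equation (12) gives, with probability $1-O(\alpha)$,

$$|\widehat S-S|\lesssim\frac{\ell^2}{\alpha}\{\|Y\|_C+\|\theta\|_\infty\}.\tag{15}$$

Equation (1) follows with $b=\max_t\Lambda_t$.

### A.4 Large diagonal entries

It remains to obtain $b=\alpha^{-3}$. The case $\tau=0$ is covered by Equation (15), so by homogeneity take $\|\tau\|_\infty=1$. Let $m=\lceil\alpha^{-2}\rceil$. Let $q'$ be the larger of $\alpha^{-3}$ and the $m$th largest $|\theta_t|$, interpreting the latter as zero if $n<m$.

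The set $B=\{t:|\theta_t|>q'\}$ has at most $\alpha^{-2}$ elements, and $\Lambda_t>\alpha^{-3}$ on $B$. Replace the assignments in $B$ by independent fair signs. This changes the joint law of layers and assignments by at most $|B|\alpha^3\le\alpha$ in total variation.

Condition on these new signs. The pair $(g^0,Y)$ then has the law produced by the original design on a modified table. That table has $c_t'=c_t+\tau_tW_t$ and $\tau_t'=0$ on $B$, and is unchanged elsewhere. Its summed effect differs from $S$ by at most $\alpha^{-2}$. Equation (15) therefore gives, with probability $1-O(\alpha)$ under the original law,

$$|\widehat S-S|\lesssim\frac{\ell^2}{\alpha}(\|Y\|_C+q')+\alpha^{-2}.$$

If $q'>\alpha^{-3}$, at least $m$ coefficients satisfy $|\theta_t|\ge q'$. Lemma 1(ii), applied given the layers, then shows that $\Pr(\|Y\|_C\le q')\lesssim m^{-1/2}\le\alpha$. In either case, $q'\le\|Y\|_C+\alpha^{-3}$ with probability $1-O(\alpha)$. This completes the proof of Theorem 1(a). ∎

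### A.5 The second design

Keep $V,G,a,A,\theta$ as above. In this subsection only, let $\phi(u)=\tanh u$, $\chi(u)=(u\tanh u)'$, and $p=\mathbb E[Z\tanh Z]$. Both functions are odd, bounded by two, and 2-Lipschitz. Draw independent $g=V\xi$ and $g'=V\xi'$, and put

$$x=\{\phi(g)+\chi(g')\}/8,\qquad z=(8/p)\Lambda g.$$

Assign trials as in step 4 of the layered design. Equation (9), unbiasedness, and marginal fairness hold as before.

We need two further inequalities.

- For $s\ge2$, a smooth function of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^s}\lesssim\sqrt s\,\big\|\|\nabla f\|\big\|_{L^s}$ (Pisier, 1986).
- A convex $\beta$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $u$ with probability at most $4e^{-u^2/(16\beta^2)}$ (Talagrand, 1996).

The second bound also holds for every $\beta$-Lipschitz function of a standard Gaussian vector. In either setting, a nonnegative such function satisfies

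$$\big\|f-(\mathbb Ef^2)^{1/2}\big\|_{L^\ell}\lesssim\sqrt\ell\,\beta.\tag{16}$$

By Markov's inequality, a random variable exceeds $e$ times its $L^\ell$ norm with probability at most $\alpha$.

Set $\beta=\|C\|\|\tau\|_\infty$ and

$$M_*^2=\|a\|^2+\mathbb E\|A\phi(g)\|^2+\mathbb E\|A\chi(g)\|^2+\|\theta\|^2.$$

Because $\Lambda_t\ge1$, we have $\|V\|^2\le\|C\|$ and $\|C\|\ge1$. The maps $\xi\mapsto A\phi(V\xi)$, $\xi\mapsto A\chi(V\xi)$, $\xi\mapsto\theta\circ V\xi$, and $W\mapsto G$ are therefore all $2\beta$-Lipschitz.

With $f=\sum_t\tau_tg_t\phi(g_t)$, whose gradient is $A\chi(g)$,

$$p(\widehat S-S)=8\xi^\top a+(f-\mathbb Ef)+8\xi^\top N.$$

Gaussian moments, Pisier's inequality, and Hoeffding's inequality given $(g,g')$ bound the $L^\ell$ norm of this sum by a constant times

$$\sqrt\ell\,\Big\{\|a\|+\big\|\|A\chi(g)\|\big\|_{L^\ell}+\big\|\|\theta\circ g\|\big\|_{L^\ell}\Big\}\lesssim\sqrt\ell\,M_*+\ell\beta.$$

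The last step uses Equation (16).

To bound $M_*$, apply Equation (16) first to $\|G\|$ given $(g,g')$, and then to $\|a+Ax\|$. The relevant second moments satisfy

$$\mathbb E[\|G\|^2\mid g,g']\ge\|a+Ax\|^2+\tfrac34\|\theta\|^2,$$

$$\mathbb E\|a+Ax\|^2=\|a\|^2+\tfrac1{64}\{\mathbb E\|A\phi(g)\|^2+\mathbb E\|A\chi(g)\|^2\}.$$

Thus $M_*\lesssim\|G\|+\sqrt\ell\,\beta$ with probability $1-O(\alpha)$. Equation (2) follows. ∎

## B The frontier and its limits

### B.1 From a standard error to a valid test

Take any $C$ feasible in Equation (4). On a bounded table, the residual effects $\tau_t-T$ have magnitude at most two. Theorem 1 gives, with probability at least $1-\alpha$,

$$|\widehat S(R)-n(\bar\tau-T)|\le w(\|R\|_C),$$

where $w(r)=\kappa(r+2b)$ for the first design and $w(r)=K(\sqrt\ell\,r+2\ell\|C\|)$ for the second.

Put $r_0^2=8\operatorname{tr}(C\Sigma)$. Declare when $\|R\|_C\le r_0$ and $\widehat S(R)\ge-w(r_0)$.

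Under Equation (3), $R=\varepsilon$ and $\mathbb E\|R\|_C^2\le\operatorname{tr}(C\Sigma)$. The procedure therefore declares with probability at least $1-1/8-\alpha\ge3/4$. If instead $n(\bar\tau-T)<-2w(r_0)$, a declaration violates the displayed error bound. Hence

$$n\Delta^*\le2w\big(\sqrt{8\operatorname{tr}(C\Sigma)}\big).\tag{17}$$

The first design with $\operatorname{tr}(C\Sigma)\le\mathcal V+1$ gives the upper bound in Equation (5). The second design gives the last assertion of Theorem 2.

### B.2 Opposing responses and private noise

**The floor.** Run a procedure with the required power on the table with $\varepsilon=0$, and let $k=\lfloor\ell\rfloor$. Some pattern $(w_1,\dots,w_k)$ of the first $k$ assignments occurs together with a declaration with probability at least $(3/4)2^{-k}>\alpha$.

For each $t\le k$, change the response under assignment $-w_t$ to the endpoint $w_t$. This leaves the probability of that event unchanged. The original response had magnitude at most $1/2$, so each change lowers $\tau_t$ by at least $1/4$. Therefore $n\Delta^*\ge k/4\ge\ell/8$.

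If $\mathcal V<900\ell$, then $\sqrt{\ell\mathcal V}+\ell\le31\ell$ and the lower bound in Equation (5) follows. Assume from now on that $\mathcal V\ge900\ell$.

**The noise term.** Let $d$ attain the maximum in Equation (4). Put $s_t=\sqrt{d_t}\le1/2$ and $\lambda=\frac13\sqrt{\ell/\mathcal V}$.

Under $P$, let the $\varepsilon_t$ be independent fair signs multiplied by $s_t$. This law satisfies Equation (3). Under $Q$, draw independent indicators $I_t$ with means $\lambda s_t$. When $I_t=1$, replace trial $t$ by $(c_t,\tau_t)=(\mu_t,T-s_t)$. Both laws produce bounded tables, and under $Q$,

$$n(T-\bar\tau)=D,\qquad D=\sum_ts_tI_t.$$

For $s_t>0$, write $Y_t=\mu_t+(T+s_tX_t)W_t$. Under either law, the signs $X_t$ are mutually independent and independent of the procedure's own randomness, even for an adaptive design. Their means are zero under $P$ and $-\lambda s_t$ under $Q$. The transcript is the same function of $X$ and that randomness under both laws.

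Extend $P$ by drawing each $I_t$ from its conditional law given $X_t$ under $Q$. The joint laws then satisfy

$$\mathrm{KL}(P\|Q)=-\tfrac12\sum_t\log(1-\lambda^2s_t^2)\le\lambda^2\mathcal V=\ell/9.$$

Under the extended $P$, the $I_t$ are independent with means $\lambda s_t/(1+\lambda s_t)$. Thus $\mathbb E_PD\ge\frac29\sqrt{\ell\mathcal V}\ge16$ and $\operatorname{Var}_PD\le\mathbb E_PD$. Chebyshev's inequality gives $P(D\ge\sqrt{\ell\mathcal V}/9)\ge3/4$.

Suppose the procedure validates margin $\sqrt{\ell\mathcal V}/(9n)$. The event that it declares and $D\ge\sqrt{\ell\mathcal V}/9$ has probability at least $1/2$ under $P$ and at most $\alpha$ under $Q$. Data processing would then give

$$\mathrm{KL}(P\|Q)\ge\tfrac12\log\frac1{4\alpha}\ge\ell/4,$$

a contradiction. Hence $n\Delta^*\ge\sqrt{\ell\mathcal V}/9$. Together with the floor, this proves Theorem 2. ∎

### B.3 The diagonal condition and the dependence on the error level

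For Proposition 1(i), take $\mu=0$, $T=0$, and $\Sigma=\frac14\operatorname{diag}(\mathbf 1_B)$. Then $\mathcal V=|B|/4$. The derivation of Equation (17) uses only the assumed error bound, so it applies to this $C$ and estimator. Comparing it with the lower bound in Equation (5) proves the claim.

For part (ii), choose a random table as follows. Let $\tau=s\mathbf 1$ for a fair sign $s$, and let $c=u\mathbf 1/n+\zeta$. Here $u$ is uniform on $[-2n,2n]$, $\zeta$ is centered Gaussian on $\mathbf 1^\perp$ with covariance $\omega^2I$, and all three are independent. Besides the design's randomness, the estimator sees

$$\mathbf 1^\top Y=u+s\sum_tW_t,\qquad\Pi Y=\zeta+s\Pi W,$$

where $\Pi$ projects onto $\mathbf 1^\perp$. Replacing $\Pi Y$ by $\zeta$ changes the joint law of $s$ and the data by $o(1)$ in total variation as $\omega\to\infty$.

After this replacement, the event $|\mathbf 1^\top Y|\le5\alpha n$ has probability $5\alpha/2$ for every value of $(s,W)$. Given this event, $\mathbf 1^\top Y$ is uniform and the data are independent of $s$. Since $S=sn$, the error is then at least $n$ with conditional probability at least $1/2$.

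For large $\omega$, some table therefore has both $|\widehat S-S|\ge n$ and $\|Y\|_C\le5\alpha n$ with probability greater than $\alpha$. Equation (1) forces $\kappa(5\alpha n+b)\ge n$, and $b\le\alpha n$ gives the result. ∎

## C Confidence sets and restricted procedures

### C.1 Inverting the error bound

The residual $R(\bar\tau)$ comes from a table with summed effect zero and unit effects bounded by two. Theorem 1(a) gives the coverage claim.

Now suppose $\|C\|\le n/(36\kappa^2)$. Both $\|W\|_C$ and $b$ are at most $\sqrt{n\|C\|}\le n/(6\kappa)$. Applying Theorem 1(a) to the table $(0,\mathbf 1)$ gives $\widehat S(W)\ge2n/3$ with probability at least $1-\alpha$.

On this event and the coverage event, linearity of $\widehat S$ gives, for every $u\in\mathcal C$,

$$\frac{2n}{3}|u-\bar\tau|\le|\widehat S(R(u))|+|\widehat S(R(\bar\tau))|\le2\kappa\{\|R(\bar\tau)\|_C+2b\}+\frac n6|u-\bar\tau|.$$

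Rearranging proves Proposition 2. ∎

### C.2 Competing nulls for fair coins and carryover

The Hellinger affinity between $f$ and its translate by $e$ is at least $1-\mathcal Ie^2/8$. For each part of Proposition 3, we construct a null whose affinity with the working law is at least $7/8$. Their total variation distance is then below $1/2$. No procedure can have power $3/4$ under the working law and error at most $\alpha\le1/16$ under that null. We also use the Cramér–Rao bound $\mathcal I\ge1$.

**Fair coins.** Put $\nu_t=1/(\Sigma^{-1})_{tt}$ and $\lambda=(\mathcal I\sum_t\nu_t)^{-1/2}$. Keep $c=\mu+\varepsilon$ and set $\tau_t=T-\lambda\nu_t$. Since $\lambda\nu_t\le\sqrt{\nu_t}\le\sqrt{\Sigma_{tt}}\le1/4$, the table is bounded.

Under this null, $F^{-1}R=\zeta+e$ with $e=-\lambda F^{-1}(\nu\circ W)$. Fair coins give $\mathbb E\|e\|^2=\lambda^2\sum_t\nu_t=1/\mathcal I$. Conditioning on $W$, the affinity is at least $1-\mathcal I\,\mathbb E\|e\|^2/8=7/8$. The null has $n(T-\bar\tau)=(\sum_t\nu_t/\mathcal I)^{1/2}$, which proves (i).

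**Carryover.** Put $\lambda=(\mathcal I\sum_tF_{tt}^2)^{-1/2}$ and $e_t=-\lambda F_{tt}W_t$. Define responses by

$$Y=\mu+TW+F(\zeta+e).$$

Each response depends only on current and earlier assignments. Its immediate effect is $T-\lambda F_{tt}^2$ on every path. Symmetry and unit variance of the innovations, together with $|\varepsilon_t|\le1/4$, imply $\sum_s|F_{ts}|\le1/4$. Since $|e_t|\le1$, all responses lie in $[-1,1]$.

Given the past and $W_t$, the next observed innovation has density $f$ translated by $e_t$. Its magnitude $|e_t|$ is deterministic. Integrating successively from the last trial, the affinity of the two transcripts is at least $\prod_t(1-\mathcal I\lambda^2F_{tt}^2/8)\ge7/8$. The summed immediate effect falls by $(\sum_tF_{tt}^2/\mathcal I)^{1/2}$, which proves (ii). ∎

### C.3 The fractionally differenced background

Constants in this subsection may depend on $\gamma$ and $\sigma$. The coefficients of $(1-y)^\gamma$ satisfy $\sum_k|a_k|=2$, so a small fixed $\sigma$ ensures $|\varepsilon_t|\le1/4$ for every $n$.

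The partial sums of $a_k$ are the coefficients of $(1-y)^{\gamma-1}$, which have order $(k+1)^{-\gamma}$. Thus

$$\operatorname{Var}\Big(\sum_{s\le t}\varepsilon_s\Big)\asymp\sum_{k<t}(k+1)^{-2\gamma}\asymp t^{1-2\gamma}.\tag{18}$$

Taking $C=\mathbf 1\mathbf 1^\top$ in Equation (4) gives $\mathcal V\lesssim n^{1-2\gamma}$.

The matrix $F^{-1}$ is lower triangular and Toeplitz. Its entries are $\sigma^{-1}$ times the coefficients of $(1-y)^{-\gamma}$, which have order $(k+1)^{\gamma-1}$. Summing them gives $\|F^{-1}\|\lesssim n^\gamma$. Therefore $\mathcal V\ge n\lambda_{\min}(\Sigma)\gtrsim n^{1-2\gamma}$.

The same coefficients are square summable because $\gamma<1/2$. Hence $(\Sigma^{-1})_{tt}\asymp1$ uniformly in $t$ and $n$. Since $F_{tt}=\sigma$, Equation (7) follows.

For an unknown effect and $n\ge36\kappa^2$, partition the trials into $O_\alpha(1)$ consecutive blocks of length at most $n/(36\kappa^2)$. Let $C$ be block diagonal with all-ones blocks. Each block sum is a difference of two partial sums, so Equation (18) gives $\mathbb E\|\varepsilon\|_C^2=O_\alpha(n^{1-2\gamma})$. Proposition 2 and Markov's inequality give radius $O_\alpha(n^{-1/2-\gamma})$ with probability at least $1-3\alpha$. ∎
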